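# A Short Convergence Proof for DUET, and the Hypothesis It Needs

Claude

*Autonomous unpublished manuscript*

## Abstract

DUET (Qin et al., 2025) is a single-loop method for decentralized bilevel optimization (DBO) with merely convex lower-level (LL) objectives. Its main theorem asserts the rate $O(1/T^{1-5p-\frac{11}{4}\tau})$, where $p$ and $\tau$ govern the decay of the regularization and of the step sizes. That theorem cannot be proved as printed: we give a counterexample for every admissible $(p,\tau)$. It lacks a growth condition on the regularized LL solutions. With this condition added, we prove the asserted rate for the same algorithm, step sizes and parameter range. The proof is short because one weighted sum of all tracking errors obeys a scalar contraction. When the LL solutions stay bounded, it gives the better rate $O(\log T/T^{1-5p-\frac74\tau})$.

## 1 Introduction

In DBO, $m$ agents on a connected graph share an upper-level (UL) variable, and each has an LL problem of its own:

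$$
\min_{x\in\mathbb R^{p_1},\ y_i\in\mathcal S_i(x)}\ \frac1m\sum_{i=1}^m f_i(x,y_i),
\qquad
\mathcal S_i(x):=\arg\min_{y\in\mathbb R^{p_2}}g_i(x,y).
\tag{1}
$$

The $f_i$ may be nonconvex. Each $g_i(x,\cdot)$ is convex, but lower-level strong convexity (LLSC) is not assumed. DUET adds a quadratic term of vanishing weight $\mu_t$ to $g_i$ and takes one step in every variable per communication round.

Two difficulties arise in the analysis. (1) The consensus, gradient-tracking, LL and multiplier errors feed into one another, with constants that blow up as $\mu_t\to0$. (2) Lowering $\mu_t$ moves the regularized LL solution by an amount that scales with its norm. The first accounts for most of the length of the original proof. The second is not controlled by the original assumptions.

This paper contributes the following.

- **One recursion for all errors.** We combine the four errors in a single quantity $E_t$, which contracts up to two forcing terms. The Lyapunov function is then the regularized objective plus $\mu_t^3E_t^2$. The argument takes three lemmas and uses only textbook facts.
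- **A corrected theorem.** We obtain the rates asserted in Theorem 1 of Qin et al. under one added growth condition (Assumption 3). For the unregularized KKT residual we require the regularized LL solutions to be bounded.
- **Counterexamples.** The statement without an added condition is false. For some parameters it fails even when every LL problem has a unique solution. Neither half of Assumption 3 can be deleted.

## 2 Related work

**1) Bilevel optimization without LLSC.** DUET descends from SOBA (Dagréou et al., 2022) and from sl-BAMM (Liu et al., 2023), which combines vanishing regularization with a KKT measure. Dong et al. (2026) study a Newton variant of the latter. Ma et al. (2026) treat nonconvex decentralized LL problems by a different method. The closest work is Qin et al. (2025) itself, and we know of no other proof or correction of its theorem. Our Lemmas 1 and 3 are condensed forms of its descent and sensitivity estimates, proved here in full.

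**2) Tracking arguments.** Under LLSC, single-loop DBO with gradient tracking was analyzed by Niu et al. (2023) and Dong et al. (2023). Like the latter, we measure errors against the exact solutions at the network average. Small-gain reasoning appears in Nedić et al. (2017) and Li et al. (2024), and tracking inequalities for inner and adjoint iterates in Dizon and Valkonen (2024). Zhou et al. (2026) add unsquared LL and multiplier errors and square only afterwards, in the centralized LLSC setting. Our shift of the tracking variable is in the spirit of Alghunaim and Yuan (2022). What we add is a choice of weights that closes one recursion as $\mu_t\to0$, together with the corrected statement and the counterexamples.

| Analysis | Assumptions | Lemmas | Lyapunov terms | Rate for $\min_t\Pi_t$ |
|---|---|---|---|---|
| Qin et al. (2025) | 1, 2 | 13 | 5 | $T^{-(1-5p-\frac{11}4\tau)}$, false in general |
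| Theorem 1 | 1, 2, 3 | 3 | 2 | $T^{-(1-5p-\frac{11}4\tau)}$ |
| Corollary 2 | 1, 2, bounded LL solutions | 3 | 2 | $T^{-(1-5p-\frac74\tau)}\log T$ |

*Table 1: Analyses of DUET. The metric $\Pi_t$ is defined in Section 4.*

## 3 The DUET Algorithm

This section recalls the method of Qin et al.

**1) The regularized problem.** For $\mu\in[0,1]$, let

$$
\psi^i_\mu(x,y):=\tfrac\mu2\big(\|x\|^2+\|y\|^2\big)+(1-\mu)g_i(x,y),
$$

and define three directions as functions of $(x,y,v,\mu)$:

$$
d_y^i:=\nabla_y\psi^i_\mu,\qquad
d_v^i:=\nabla_yf_i-\nabla^2_{yy}\psi^i_\mu\,v,\qquad
d_x^i:=\nabla_xf_i-\nabla^2_{xy}\psi^i_\mu\,v .
$$

For $\mu>0$, the function $\psi^i_\mu(x,\cdot)$ is $\mu$-strongly convex. Hence $d_y^i=d_v^i=0$ has a unique solution $(y^*_{i,\mu}(x),v^*_{i,\mu}(x))$. Let $u^*_{i,\mu}(x)$ be the value of $d_x^i$ there. Under the assumptions of Section 4, the implicit function theorem gives

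$$
\nabla\Phi_\mu(x)=\frac1m\sum_i u^*_{i,\mu}(x),
\qquad\text{where}\quad
\Phi_\mu(x):=\frac1m\sum_i f_i\big(x,y^*_{i,\mu}(x)\big).
$$

**2) The network.** Bold letters stack the agents' vectors, and a bar denotes their average. The mixing matrix $M$ is symmetric and doubly stochastic. With $Q:=I-\frac1m\mathbf 1\mathbf 1^\top$, it satisfies $\|QM\mathbf z\|\le\lambda\|Q\mathbf z\|$ for some $\lambda\in(0,1)$. Both matrices act blockwise.

**3) The iteration.** Let $d_x^{i,t},d_y^{i,t},d_v^{i,t}$ be the directions at $(x_{i,t},y_{i,t},v_{i,t},\mu_t)$, and let $\mathbf d_t$ stack the $d_x^{i,t}$. Write $P_r$ for the projection onto the centered ball of radius $r$. Starting with $\mathbf h_0=\mathbf d_0$, DUET iterates

$$
\begin{aligned}
\mathbf x_{t+1}&=M\mathbf x_t-\alpha_t\mathbf h_t, &
y_{i,t+1}&=P_{r_y^t}\big[y_{i,t}-\beta_td_y^{i,t}\big],\\
\mathbf h_{t+1}&=M\mathbf h_t+\mathbf d_{t+1}-\mathbf d_t,\qquad &
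v_{i,t+1}&=P_{r_v^t}\big[v_{i,t}+\eta_td_v^{i,t}\big].
\end{aligned}
\tag{2}
$$

Averaging gives $\bar h_t=\bar d_t$, and so $\bar x_{t+1}=\bar x_t-\alpha_t\bar d_t$.

## 4 Theoretical Convergence Rate Analysis

The first two assumptions are those of Qin et al.

**Assumption 1 (UL objectives).** Each $f_i$ is twice differentiable, bounded below and $L_0$-Lipschitz, and has a Lipschitz gradient.

**Assumption 2 (LL objectives).** Each $g_i$ is twice differentiable and convex in $y$. The maps $\nabla_yg_i$, $\nabla^2_{xy}g_i$ and $\nabla^2_{yy}g_i$ are Lipschitz in $(x,y)$.

Let $L_f,L_g,L_1>0$ be Lipschitz constants of $\nabla_yf_i(x,\cdot)$, $\nabla_yg_i(x,\cdot)$ and $\nabla_yg_i(\cdot,y)$, respectively, valid for all $i$. For $\bar\mu\in(0,1]$ and $\bar\beta>0$, the parameters of DUET are

$$
\begin{gathered}
\mu_t=\bar\mu(t+1)^{-p},\qquad
\bar\beta(t+1)^{-\tau/4}\le\beta_t\le\frac1{L_f+L_g},\\
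\eta_t=(t+1)^{-\tau/2}\beta_t\mu_t,\qquad
\alpha_t=(t+1)^{-3\tau/2}\beta_t\mu_t^5 .
\end{gathered}
\tag{3}
$$

With $\kappa_t:=(1-\mu_t)/\mu_t$, its radii are

$$
\begin{gathered}
r_v^t=\frac{L_0}{\mu_t},\qquad
r_x^t=\sqrt{c_0L_0^2(1+L_1\kappa_t)^2+2\|\mathbf x_0\|^2},\\
r_y^t=\kappa_t\Big(L_1r_x^t+\max_i\|\nabla_yg_i(0,0)\|\Big),
\end{gathered}
\tag{4}
$$

where $c_0>0$ depends only on $\lambda,m,\bar\beta,\bar\mu$. In particular, $r_y^t=\Theta(\mu_t^{-2})$.

The convergence metric is

$$
\Pi_t:=\|\nabla\Phi_{\mu_t}(\bar x_t)\|^2+\|Q\mathbf x_t\|^2
+\sum_i\Big(\|y_{i,t}-y^*_{i,\mu_t}(x_{i,t})\|^2+\|v_{i,t}-v^*_{i,\mu_t}(x_{i,t})\|^2\Big).
$$

With the directions evaluated at $(x_{i,t},y_{i,t},v_{i,t},\mu)$, the KKT residual is

$$
\mathrm{KKT}_t(\mu):=\Big\|\frac1m\sum_i d_x^i\Big\|^2+\|Q\mathbf x_t\|^2+\sum_i\big(\|d_y^i\|^2+\|d_v^i\|^2\big).
$$

This formula fixes two conventions in the Lagrangian residual of Qin et al.: the multipliers are $v_i/m$, and the $x$-gradient is taken along the consensus subspace. Without them, the residual need not vanish at an exact solution. Qin et al. introduce both the regularized residual ($\mu=\mu_t$) and the unregularized one ($\mu=0$), and we treat both.

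Their Theorem 1 asserts the following under Assumptions 1 and 2, for $0<p<\frac16$ and $0<\tau<\frac2{33}$:

$$
\min_{t\le T}\Pi_t=O\big(T^{-(1-5p-\frac{11}4\tau)}\big).
\tag{5}
$$

For bounded $\mathbf v_t$, it also asserts this bound for the KKT residual, with $T^{-2p}$ added. Section 5 refutes both assertions. To repair them, let $\mathbf y_t^*$ stack the vectors $y^*_{i,\mu_t}(\bar x_t)$, and put

$$
R_t:=1+\|\mathbf y_t^*\|.
$$

**Assumption 3 (Growth of the regularized LL solutions).**

(a) $\|y^*_{i,\mu_t}(\bar x_t)\|\le r_y^t$ for all $i$ and all large $t$.

(b) $\sum_{t=1}^TR_t/t=O(T^\tau)$.

This allows unbounded iterates and LL solutions. For example, it holds if $R_t=O(t^s)$ with $s\le\tau$ and $s<2p$.

**Theorem 1 (Convergence of DUET).** *Let $p,\tau>0$ satisfy $5p+\frac74\tau<1$, which covers all $p<\frac16$ and $\tau<\frac2{33}$. Under Assumptions 1, 2 and 3(a), the iteration (2)–(4) satisfies*

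$$
\sum_{t=0}^T\alpha_t\big(\Pi_t+\mathrm{KKT}_t(\mu_t)\big)=O\Big(\sum_{t=1}^{T+1}\frac{R_t}t\Big).
\tag{6}
$$

*If Assumption 3(b) also holds, then*

$$
\min_{T/2\le t\le T}\big(\Pi_t+\mathrm{KKT}_t(\mu_t)\big)=O\big(T^{-(1-5p-\frac{11}4\tau)}\big).
\tag{7}
$$

*If moreover $R_t$ and $\mathbf v_t$ are bounded, then*

$$
\min_{T/2\le t\le T}\mathrm{KKT}_t(0)=O\big(T^{-(1-5p-\frac{11}4\tau)}+T^{-2p}\big).
\tag{8}
$$

The added hypotheses can be guaranteed by the problem data alone.

**Corollary 2.** *Let $p,\tau$ be as above, and let Assumptions 1 and 2 hold. Suppose that one fixed ball meets every $\mathcal S_i(\bar x_t)$, as it does if it meets every $\mathcal S_i(x)$. Then $R_t$ is bounded, Assumption 3 holds, and (7) improves to $O(T^{-(1-5p-\frac74\tau)}\log T)$. For bounded $\mathbf v_t$, the first term of (8) improves in the same way.*

The proofs are in Appendix B.

**Discussion.** The two halves of Assumption 3 correspond to two gaps in the original proof.

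- Step 3 of that proof claims $\|x_{i,t}\|\le r_x^t$, which would imply 3(a). The argument bounds the increasing sums $\sum_{s\le t}\alpha_s^2$ by a quantity that tends to zero. Our second example shows that the claim is false.
- Step 6 takes certain remainders to be summable without proof. Once $\|\nabla_yf_i\|$ is replaced by its bound $L_0$, the leading remainder has order $t^{-1-\tau}\|\mathbf y_t^*\|$. Summability of this sequence implies 3(b).

The bound (8) needs more than Assumption 3. For $f_i=0$, $g_i=-y$, $\mathbf v_0=0$ and $p\le\tau$, Assumption 3 holds and $\mathbf v_t=0$, yet $\mathrm{KKT}_t(0)\ge1$.

## 5 Counterexamples

This section is not used in the proof of Theorem 1.

**Proposition 3.** *Let $0<p<\frac16$ and $0<\tau<\frac2{33}$. Each of the following occurs for some instance satisfying Assumptions 1 and 2, with parameters as in (3)–(4).*

*(a) For any such $p,\tau$: $\Pi_t\ge\frac12$ for all $t$.*

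*(b) If $9p+\frac32\tau<1$: LLSC holds and $\mathbf v_t=0$, but $\Pi_t$ and both KKT residuals are bounded away from zero. If $2p<\tau$, the instance can also satisfy Assumption 3(b).*

*(c) If $6p+\frac74\tau\le1<7p+\frac34\tau$, for example if $p=\frac17$: every LL problem has a unique solution and Assumption 3(a) holds, but (5) fails.*

*Proof.* Give all agents the same functions and initial point. Their iterates then coincide and $\mathbf h_t=\mathbf d_t$, so we drop the index $i$. Take $\bar\mu=\frac14$, so that $\kappa_t\ge3$, and take $\bar\beta\le\min\{1,1/(L_f+L_g)\}$. Let $\rho(s):=\sqrt{1+s^2}$.

**1) Stationary points out of reach.** For $x\in\mathbb R$ and $y\in\mathbb R^2$, start at zero with

$$
f=\rho(x-y^{(1)}),\qquad g=-Ky^{(1)}-xy^{(2)}.
$$

Then $y^*_{\mu_t}(x)=\kappa_t(K,x)$ and $\Phi_{\mu_t}(x)=\rho(x-K\kappa_t)$. The Lipschitz constants in (4) do not depend on $K$. Hence $\|y_t\|\le r_y^t\le(c+K/3)\kappa_t^2$, with $c$ independent of $K$. Fix $K\ge\frac32(c+2)$.

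Suppose $\Pi_t<\frac12$. Then $\rho'(x_t-K\kappa_t)^2<\frac12$, so $|x_t-K\kappa_t|<1$. It follows that

$$
\|y^*_{\mu_t}(x_t)\|\ge\kappa_tx_t\ge(K-1)\kappa_t^2\ge\|y_t\|+1 .
$$

Thus $\Pi_t\ge1$, a contradiction. This proves (a).

Here $g(x,\cdot)$ has no minimizer, which Assumption 2 permits. In the next two examples, Problem (1) has a solution.

**2) The UL iterate outruns the projection ball.** For scalar $x,y$, let $g=\frac12(y-x)^2$ and $f=\phi(x)$. Here $\phi\ge0$ is smooth, vanishes for $x\le0$, and equals $x^{-k}/k$ for $x\ge1$. Since $9p+\frac32\tau<1$, we can choose $k>0$ with

$$
s:=\frac{1-5p-\frac32\tau}{k+2}>2p .
$$

Take $\beta_t=\bar\beta$, $x_0=1$ and $y_0=v_0=0$. Then $v_t=0$ and $x_{t+1}=x_t+\alpha_tx_t^{-k-1}\in[x_t,2x_t]$. The mean value theorem gives $x_{t+1}^{k+2}-x_t^{k+2}=\Theta(\alpha_t)$, so $x_t=\Theta(t^s)$.

The projection forces $y_t=O(t^{2p})$. Therefore both $y_t-y^*_{\mu_t}(x_t)=\nabla_y\psi_{\mu_t}=y_t-(1-\mu_t)x_t$ and $\nabla_yg=y_t-x_t$ diverge. So all three measures tend to infinity. None of them ever vanishes, because each is at least $\phi'(x_t)^2>0$.

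If $2p<\tau$, we may choose $k$ so that $s=\tau$. Then $R_t=O(t^\tau)$, and 3(b) holds. This proves (b).

**3) The LL solution drifts too fast.** Take $\beta_t=\bar\beta(t+1)^{-\tau/4}$. Starting from $x_0=y_0=0$, define

$$
y_{t+1}=y_t+\beta_t\mu_t(\kappa_t-y_t),\qquad x_{t+1}=x_t+\alpha_t\rho'(y_t-x_t).
\tag{9}
$$

We have $0\le\rho'(s)\le s$ for $s\ge0$. By induction, both sequences are nondecreasing and $0\le x_t\le y_t\le\kappa_t$.

We first show that $x_t=\Omega(t^p)$. Consider the steps $n\in[t/2,t)$.

- Either $y_n\ge\kappa_n/2$ at one of them, or each raises $y$ by at least $\beta_n/4$. In both cases $y_t=\Omega(t^p)$.
- Either $x_n\ge y_n-1$ at one of them, or each raises $x$ by at least $\alpha_n/\sqrt2$. In both cases $x_t=\Omega(t^p)$, because $1-5p-\frac74\tau\ge p$.

So there is a $K$ with $K(1+x_t)\ge\kappa_t+2$ for all $t$. Let $\omega$ be smooth and convex, with unique minimizer $0$ and $\omega'(s)=\operatorname{sign}s$ for $|s|\ge1$. Set

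$$
f=\rho(y-x),\qquad g=\omega\big(y-K(1+x)\big).
$$

The constants $L_f$ and $L_g$ do not depend on $K$, so the choice of $\bar\beta$ is not circular. At every $(x_t,y)$ with $y\le\kappa_t$, we have $\nabla_yg=-1$ and $\nabla^2_{xy}g=0$. Also $r_y^t\ge\kappa_t\ge y_{t+1}$. Hence (9) is the DUET trajectory, $y^*_{\mu_t}(x_t)=\kappa_t$, and 3(a) holds.

Put $e_t:=\kappa_t-x_t$ and $a:=1-6p-\frac74\tau\ge0$. Since $\kappa_{t+1}-\kappa_t\ge p(t+1)^{p-1}\ge p\alpha_t(t+1)^{-a}$, we get

$$
e_{t+1}\ge(1-\alpha_t)e_t+\alpha_t\,p(t+1)^{-a}.
$$

As $e_0=3$, induction gives $e_t\ge p(t+1)^{-a}$. Therefore

$$
\Pi_t\ge\|\nabla\Phi_{\mu_t}(x_t)\|^2=\rho'(e_t)^2\ge\tfrac12p^2(t+1)^{-2a}\quad\text{for all }t.
$$

The condition $7p+\frac34\tau>1$ is equivalent to $2a<1-5p-\frac{11}4\tau$, so (5) fails. This proves (c). ∎

The third example shows that enlarging the projection radii does not restore (5). When $a=0$, both sides of (6) have order $T^p$ in that example, so (6) is attained.

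## 6 Conclusion

The convergence of DUET follows from one descent inequality and one scalar error recursion. The resulting bound (6) shows that the cost of the vanishing regularization is $\sum_tR_t/t$. The rate stated by Qin et al. holds when this sum is $O(T^\tau)$ and the regularized LL solutions eventually lie in the projection balls. It can fail if either condition is removed.

## Appendix A: Notation

The letter $C$ denotes constants independent of $t$. In Appendix B, $t$ is sufficiently large, since finitely many terms affect only the constant in (6). A quantity written without a time index is taken at time $t$.

Put $\epsilon:=(t+1)^{-\tau/2}$ and $\gamma:=\eta\mu=\epsilon\beta\mu^2$. By (3) and $5p+\frac74\tau<1$, the sequence $\beta$ is bounded and

$$
\alpha=\epsilon^2\gamma\mu^3,\qquad \mu,\ \epsilon,\ \epsilon/\beta\to0,\qquad t\gamma\ge t\alpha\to\infty .
\tag{10}
$$

The *targets* $\mathbf y^*,\mathbf v^*,\mathbf u^*$ stack $y^*_{i,\mu}(\bar x)$, $v^*_{i,\mu}(\bar x)$ and $u^*_{i,\mu}(\bar x)$. Define the four errors

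$$
X:=\|Q\mathbf x\|,\qquad Y:=\|\mathbf y-\mathbf y^*\|,\qquad V:=\|\mathbf v-\mathbf v^*\|,\qquad Z:=\|Q(\mathbf h-\mathbf d+\mathbf u^*)\|,
$$

and set

$$
E:=\frac X{\mu^3}+\frac Y\mu+V+\epsilon^2\mu^2Z,\qquad G:=\|\nabla\Phi_\mu(\bar x)\|=\|\bar u^*\|.
$$

## Appendix B: Proof of Main Results

We work under Assumptions 1, 2 and 3(a). The Lipschitz estimates we need are in Lemma 3 (Appendix C), which does not involve the algorithm. Its part (a) gives

$$
\|\mathbf d-\mathbf u^*\|+\sum_i\big(\|d_y^{i,t}\|+\|d_v^{i,t}\|\big)\le C\Big(\frac{X+Y}\mu+V\Big)\le CE .
\tag{11}
$$

**Step 1: Descent of the regularized objective.**

**Lemma 1.**

$$
\Phi_{\mu_{t+1}}(\bar x_{t+1})\le\Phi_\mu(\bar x)-\frac\alpha2G^2+C\alpha E^2+C\frac{R_{t+1}}{t+1}.
$$

*Proof.* By Lemma 3(b), $\nabla\Phi_\mu$ is $C\mu^{-3}$-Lipschitz, and $C\alpha\mu^{-3}\le1$ by (10). Hence

$$
\Phi_\mu(\bar x_{t+1})-\Phi_\mu(\bar x)\le-\alpha\langle\bar u^*,\bar d\rangle+\frac\alpha2\|\bar d\|^2=-\frac\alpha2G^2+\frac\alpha2\|\bar d-\bar u^*\|^2 .
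$$

The last term is at most $C\alpha E^2$ by (11). Next, each $f_i$ is Lipschitz, so Lemma 3(b) with base point $(\bar x_{t+1},\mu_{t+1})$ gives

$$
\Phi_{\mu_{t+1}}(\bar x_{t+1})-\Phi_\mu(\bar x_{t+1})\le C\,\frac{\mu-\mu_{t+1}}{\mu_{t+1}}\,R_{t+1}\le C\frac{R_{t+1}}{t+1}.\qquad∎
$$

**Step 2: One contraction for all errors.**

**Lemma 2.**

$$
E_{t+1}\le\Big(1-\frac\gamma2\Big)E+C\epsilon^2\gamma\,G+\frac{CR}{\mu^2t}.
$$

*Proof.* We first update the iterates with the targets held fixed, and then move the targets.

*Fixed targets.* Let $X^+,Y^+,V^+,Z^+,E^+$ be computed from the iterates at time $t+1$, but with the targets and weights of time $t$. We claim that

$$
\begin{aligned}
X^+&\le\lambda X+\alpha(Z+CE),\qquad & Y^+&\le(1-\beta\mu)Y+C\beta X,\\
Z^+&\le\lambda Z+CE, & V^+&\le(1-\gamma)V+C\epsilon\beta(X+Y).
\end{aligned}
\tag{12}
$$

By (11), $\|Q\mathbf h\|\le Z+CE$. This gives the bound on $X^+$. It also gives the bound on $Z^+$, because (2) shows that $Z^+=\|QM\mathbf h-Q(\mathbf d-\mathbf u^*)\|$.

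The targets $y_i^*$ and $v_i^*$ lie in their projection balls, by Assumption 3(a) and Lemma 3(a). So the projections do not increase the distance to them. Every Hessian $\nabla^2_{yy}\psi_\mu^i$ has spectrum in $[\mu,\mu+L_g]$, and $\beta(2\mu+L_g)\le2$. Therefore

$$
\|I-s\nabla^2_{yy}\psi^i_\mu\|\le1-s\mu\qquad\text{for }0<s\le\beta .
$$

Thus the $y$-step taken at $\bar x$ contracts toward $y_i^*$ by the factor $1-\beta\mu$. Taking it at $x_i$ instead changes it by at most $C\beta\|x_i-\bar x\|$. This bounds $Y^+$. For $V^+$, write

$$
v_i+\eta d_v^{i,t}-v_i^*=\big(I-\eta\nabla^2_{yy}\psi_\mu^i(x_i,y_i)\big)(v_i-v_i^*)+\eta\,d_v^i(x_i,y_i,v_i^*,\mu).
$$

By Lemma 3(a), the last term has norm at most $C\eta(X+Y)/\mu=C\epsilon\beta(X+Y)$. This proves (12).

Now add the four bounds with the weights of $E$, using $\alpha/\mu^3=\epsilon^2\gamma=\epsilon\beta\cdot\epsilon^2\mu^2$ and $\epsilon^2\mu^2=(\epsilon/\beta)\gamma$:

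$$
\begin{aligned}
E^+\le{}&(\lambda+C\mu^2)\frac X{\mu^3}+(1-\beta\mu+C\epsilon\beta\mu)\frac Y\mu+(1-\gamma)V\\
&+(\lambda+\epsilon\beta)\,\epsilon^2\mu^2Z+C\Big(\epsilon^2+\frac\epsilon\beta\Big)\gamma E .
\end{aligned}
$$

Since $\lambda<1$ and $\gamma=o(\beta\mu)$, each of the first four coefficients is eventually at most $1-\gamma$. By (10), it follows that $E^+\le(1-\gamma+o(\gamma))E$.

*Moving targets.* We have $\|\bar x_{t+1}-\bar x\|=\alpha\|\bar d\|\le\alpha(G+CE)$ and $\mu-\mu_{t+1}\le\mu/t$. By Lemma 3(b), moving the targets to time $t+1$ adds at most

$$
\frac C{\mu^3}\Big(\alpha(G+E)+\frac{\mu R}t\Big)=C\epsilon^2\gamma(G+E)+\frac{CR}{\mu^2t}.
$$

Updating the weights multiplies the total by at most $(\mu/\mu_{t+1})^3\le1+1/t=1+o(\gamma)$. The resulting coefficient of $E$ is $1-\gamma+o(\gamma)\le1-\gamma/2$. ∎

**Step 3: Proof of Theorem 1.**

Square Lemma 2, using the convexity inequality $((1-\theta)a+b)^2\le(1-\theta)a^2+b^2/\theta$ with $\theta=\gamma/2$. Then multiply by $\mu^3\ge\mu_{t+1}^3$ and use $\gamma\mu^3=\alpha/\epsilon^2$:

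$$
\mu_{t+1}^3E_{t+1}^2\le\mu^3E^2-\frac\alpha{2\epsilon^2}E^2+C\epsilon^2\alpha G^2+C\,\frac{\epsilon^2\mu^2R}{t\alpha}\cdot\frac Rt .
$$

Assumption 3(a) gives $\mu^2R\le C$, and $t\alpha\to\infty$. So the last term is at most $CR/t$.

Add Lemma 1 and recall that $\epsilon\to0$. The function $W_t:=\Phi_{\mu_t}(\bar x_t)+\mu_t^3E_t^2$ then satisfies

$$
W_{t+1}\le W_t-\frac\alpha4(G^2+E^2)+C\Big(\frac{R_t}t+\frac{R_{t+1}}{t+1}\Big).
\tag{13}
$$

By Lemma 3(b), replacing $\bar x$ by $x_i$ moves $y_i^*$ and $v_i^*$ by at most $CX/\mu^3\le CE$. Together with (11), this gives

$$
\Pi_t+\mathrm{KKT}_t(\mu_t)\le C(G^2+E^2).
$$

Since $W_t$ is bounded below, summing (13) proves (6). Then (7) follows from Assumption 3(b) and

$$
\sum_{T/2\le t\le T}\alpha_t=\Omega\big(T^{1-5p-\frac74\tau}\big).
$$

Finally, $\nabla_yg_i(x_i,y_i)=(d_y^{i,t}-\mu y_i)/(1-\mu)$, and $\|\mathbf y\|\le R+E$. Replacing $\mu$ by $0$ changes $d_x^i$ and $d_v^i$ by at most $C\mu\|v_i\|$. Hence

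$$
\mathrm{KKT}_t(0)\le C(G^2+E^2)+C\mu^2\big(R^2+\|\mathbf v\|^2\big).
$$

Take the $t\in[T/2,T]$ that minimizes $G^2+E^2$. By the same summation of (13), the first term obeys the bound in (7). If $R_t$ and $\mathbf v_t$ are bounded, the second is $O(T^{-2p})$. This proves (8). ∎

**Proof of Corollary 2.** Let $z\in\mathcal S_i(x)$ and $y=y^*_{i,\mu}(x)$. From $\psi^i_\mu(x,y)\le\psi^i_\mu(x,z)$ and $g_i(x,y)\ge g_i(x,z)$, we get $\|y\|\le\|z\|$. So $R_t$ is bounded. Since $r_y^t\to\infty$, Assumption 3 holds, and the right side of (6) is $O(\log T)$. Use this in place of $O(T^\tau)$ in Step 3. ∎

## Appendix C: Supporting Lemma

Fix an agent and drop its index. The constants below depend only on those in Assumptions 1 and 2.

**Lemma 3.** *Fix a base point $(x,\mu)$ with $0<\mu\le\frac12$, and let $(y,v,u):=(y^*_\mu(x),v^*_\mu(x),u^*_\mu(x))$.*

*(a) We have $\|v\|\le L_0/\mu$. At any point $(x',y',v',\mu')$ with $0\le\mu'\le\frac12$, the directions satisfy*

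$$
\|d_x-u\|+\|d_v\|\le\frac C\mu\big(\|x'-x\|+\|y'-y\|+|\mu'-\mu|\big)+C\|v'-v\|.
$$

*If $\mu'=\mu$, then also $\|d_y\|\le C(\|x'-x\|+\|y'-y\|)$.*

*(b) Let $\frac\mu2\le\mu'\le\frac12$ and $(y',v',u'):=(y^*_{\mu'}(x'),v^*_{\mu'}(x'),u^*_{\mu'}(x'))$. With $\delta:=\|x'-x\|+|\mu'-\mu|(1+\|y\|)$,*

$$
\|y'-y\|\le\frac{C\delta}\mu,\qquad\|v'-v\|+\|u'-u\|\le\frac{C\delta}{\mu^3}.
$$

*Proof.* (a) The bound on $v$ follows from $\nabla^2_{yy}\psi_\mu\succeq\mu I$ and $\|\nabla_yf\|\le L_0$. At the base point, $d_y=d_v=0$ and $d_x=u$. The bound on $d_y$ holds because $\nabla_y\psi_\mu$ is Lipschitz.

Each of $d_x,d_v$ has the form $b-Av$. Here $b$ is a partial gradient of $f$, and $A$ is either $(1-\mu)\nabla^2_{xy}g$ or $\mu I+(1-\mu)\nabla^2_{yy}g$. Both $b$ and $A$ are bounded and Lipschitz in $(x,y,\mu)$. Now use $A'v'-Av=A'(v'-v)+(A'-A)v$.

(b) Since $\mu y+(1-\mu)\nabla_yg(x,y)=0$, we have

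$$
\nabla_y\psi_{\mu'}(x,y)=\frac{\mu'-\mu}{1-\mu}\,y .
$$

Strong convexity then gives $\mu'\|y'-y\|\le\|\nabla_y\psi_{\mu'}(x',y)\|\le C\delta$.

Next, $d_v(x',y',v,\mu')=\nabla^2_{yy}\psi_{\mu'}(x',y')(v'-v)$. So part (a) gives

$$
\mu'\|v'-v\|\le\|d_v(x',y',v,\mu')\|\le\frac{C\delta}{\mu^2}.
$$

Applying (a) once more, at $(x',y',v',\mu')$, gives $\|u'-u\|\le C\delta/\mu^3$. ∎
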